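\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}

\title{Estimating real generalized eigenvalues by a two-sided recurrence
on a quantum computer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $A\x=\lambda B\x$, where $B$ is invertible and $B^{-1}A$ is
diagonalizable with real eigenvalues. The main theorem of Shao and Liu states
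that, given sufficiently accurate block-encodings of $A$ and $B$ and a circuit
preparing the input, these eigenvalues can be estimated in superposition at a
cost nearly linear in the inverse precision and in the condition number of the
eigenvectors. We give a short proof of this theorem. We replace the
discretized differential equation by a two-term recurrence with binomial
weights, which has an exact solution. Its condition number is bounded by a
finite Neumann series, and its Fourier transform is a power of a cosine. Apart
from standard circuit constructions, the only result we quote is a quantum
linear solver. The cost is polylogarithmic in the inverse error of the output
state, including the error from the tails of phase estimation.
\end{abstract}

\section{Introduction}

Quantum phase estimation (QPE) \cite{Kitaev} takes a superposition
$\sum_j\beta_j\ket{E_j}$ of eigenvectors of a unitary or Hermitian matrix and
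attaches to each term an estimate of its eigenvalue. The coefficients and the
eigenvectors can both be unknown. It is natural to ask for the same operation
for the generalized eigenvalue problem (GEP) $A\x=\lambda B\x$. Here the
eigenvectors need not be orthogonal, even if all the eigenvalues are real. So
the evolution generated by $B^{-1}A$ need not be unitary, and QPE does not
apply directly.

Shao and Liu \cite{SL}, extending Shao's work on the case $B=I$ \cite{Shao},
proposed to generate this evolution with a differential equation solver. They
discretize $B\x'=2\pi iA\x$ by a Fourier spectral method, estimate the
discretization error, and estimate the condition number of the resulting
linear system by comparison with an inhomogeneous differential equation. In
this paper, we prove their main theorem without any of these three steps.

\subsection{Problem setting}

Suppose that the basis states of a register encode numbers. We call a unit
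vector $\ket{\tilde\lambda}$ an \emph{$\epsilon$-estimate} of $\lambda$ if
every basis state in its support encodes a number within $\epsilon$ of
$\lambda$.

\begin{prob}[Quantum GEP]\label{prob}
Let $\epsilon\in(0,1)$, $\delta\in(0,1/2)$ and $\rho\ge1$. Let $A,B$ be
$n\times n$ complex matrices such that $B$ is invertible and
\[
B^{-1}A=E\diag(\lambda_1,\dots,\lambda_n)E^{-1},\qquad
\lambda_j\in[-\rho,\rho].
\]
Write $\ket{E_j}$ for the columns of $E$. Given a circuit preparing a state
$\ket\phi=\sum_j\beta_j\ket{E_j}$, prepare, up to trace distance $\delta$, a
state proportional to $\sum_j\beta_j\ket{\tilde\lambda_j}\ket{E_j}$, where
each $\ket{\tilde\lambda_j}$ is an $\epsilon$-estimate of $\lambda_j$.
\end{prob}

This is Problem 1 of \cite{SL}, with the output specified as by Alase and
Karuvade \cite{AK}. We make two comments on the formulation.
\begin{enumerate}
\item As in QPE and in \cite[Appendix A]{SL}, an estimate is a superposition
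of basis states.\footnote{A black-box algorithm cannot always return a single
basis state. Take $n=1$, $B=1$ and $A=\lambda\in[-1,1]$, encoded by a
rotation. With boundedly many queries, the output is continuous in $\lambda$.
If it always has trace distance less than $1/2$ from some basis state, then
that basis state is the same for $\lambda=-1$ and $\lambda=1$.}
In that appendix, each estimate is allowed a tail of inaccurate values. Our
requirement is stronger, since the combined effect of all the tails is charged
to $\delta$.
\item We may invert and control the given circuits. We also know $\rho$,
$\|B^{-1}\|$ and $\kappa_E=\|E\|\|E^{-1}\|$, or upper bounds that replace them
throughout. The same conventions are needed to run the algorithm of \cite{SL}
and its linear solver.
\end{enumerate}

\subsection{Our result}

\begin{thm}[Informal version of Theorem \ref{thm:main}]\label{thm:informal}
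Suppose that $A,B$ have efficient and sufficiently accurate block-encodings
with normalizations $\alpha_A,\alpha_B$, and that $\ket\phi$ can be prepared
efficiently. Then there is a quantum algorithm for Problem \ref{prob} with
running time
\[
\widetilde O\big(\kappa_E(\alpha_A+\rho\alpha_B)\|B^{-1}\|/\epsilon\big).
\]
The dependence on $1/\delta$ is polylogarithmic.
\end{thm}

Taking $\delta=\epsilon/2$ gives the main theorem of \cite{SL}, with the same
assumptions on $(A,B)$ and the same complexity.

The simplest later approaches that we know treat the case $B=I$. Low and Su
\cite{LS} replace the differential equation by an exact linear system for
Chebyshev polynomials. From an approximate eigenvector they obtain a classical
estimate with $O(\alpha_A\kappa_E/\epsilon)$ queries, using a variant of QPE
developed for Chebyshev states. Alase and Karuvade \cite{AK} allow
superpositions, and also more general spectra. They apply the resolvent at a
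superposition of shifts and analyze it by comparing sums with integrals. The
resolvent decays slowly, and for Problem \ref{prob} with $B=I$ their
Theorem 1.4 gives
$O(\alpha_A\kappa_E^5\epsilon^{-1}\delta^{-2}\log(1/\delta))$ queries. For
$B\ne I$, Low \cite{Low} estimates individual eigenvalues when $B$ is positive
definite. None of these statements contains Theorem \ref{thm:informal}.

Like \cite{LS,AK}, we solve a single linear system. The simplification is in
the analysis: both the solution and its Fourier transform have closed forms,
and their normalization is exactly independent of the eigenvalue. So there is
no discretization or quadrature error to control. The proof also avoids a gap
in the condition number estimate of \cite{SL} (see Remark \ref{rem:gap}).

\subsection{Summary of our techniques}

The Cayley transform $U=(\rho B-iA)^{-1}(\rho B+iA)$ has eigenvectors
$\ket{E_j}$ and eigenvalues $e^{2i\theta_j}$, where
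$\theta_j=\arctan(\lambda_j/\rho)$. After clearing the denominator, the
relation $\x_t=U\x_{t-1}$ is linear in $A$ and $B$. So a linear solver can
prepare $\sum_t\ket tU^t\ket\phi$, the state to which QPE applies the inverse
Fourier transform.

Non-orthogonal eigenvectors can magnify the tails of QPE. To suppress the
tails, we prepare $\sum_tw_t\ket tU^t\ket\phi$ instead, with binomial weights
$w_t$. We put the ratios of consecutive weights into the recurrence, and we
run it \emph{in both directions from the largest weight}. Every ratio is then
at most one, and the norm of the inverse is controlled by $\sum_tw_t$. The
binomial theorem evaluates both this sum and the output of the Fourier
transform.

The individual ingredients are known. The Cayley step is the Crank--Nicolson
scheme, and the use of an exact recurrence in place of a differential equation
follows \cite{LS}. Windows are a standard way to reduce the tails of QPE
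\cite{RIK,PTSS}. Closest to our use of them, Jennings, Korzekwa, Lostaglio and
Wang \cite{JKLW} combine a non-uniform history state with Kaiser-window phase
estimation. Cosine powers and their binomial expansions were used as filters
by Ge, Tura and Cirac \cite{GTC}. The change of basis that removes $\theta_j$
from the recurrence is the usual one for clock Hamiltonians; see \cite{BC} for
weighted clocks. Our contribution is to combine them into a short proof for
matrix pairs.

\subsection{Organization of the paper}

Section \ref{sec:prelim} recalls the binomial weights and the linear solver.
Section \ref{sec:method} defines the linear system, analyzes it and proves the
theorem.

\medskip\noindent{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms. Matrices act on
qubits, so $n$ is a power of two. The columns of $E$ need not be normalized.
For nonzero vectors $\uu,\vv$, let $d(\uu,\vv)$ be the trace distance between
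the states proportional to them. It is the sine of the angle between them, so
\begin{equation}\label{eq:angle}
d(\uu,\vv)=\min_{c\in\mathbb C}\frac{\|c\uu-\vv\|}{\|\vv\|}
\le\frac{\|\uu-\vv\|}{\|\vv\|}.
\end{equation}

\section{Preliminaries}\label{sec:prelim}

\subsection{Binomial weights}

For an integer $m\ge1$, set
\[
b_m=4^{-m}\binom{2m}{m},\qquad
w_t=\binom{2m}{m+t}\Big/\binom{2m}{m},\qquad
r_l=\frac{m+1-l}{m+l}\quad(1\le l\le m+1).
\]
Then $1>r_1>\dots>r_{m+1}=0$, and $w_t=r_1\cdots r_{|t|}$ for $|t|\le m+1$.
The binomial theorem gives
\begin{equation}\label{eq:binom}
\cos^{2m}\theta=b_m\sum_{|t|\le m}w_te^{2it\theta}.
\end{equation}
We have $b_1=1/2$ and $b_{m+1}/b_m=(2m+1)/(2m+2)\ge\sqrt{m/(m+1)}$. Thus
$\sqrt m\,b_m$ is nondecreasing, and
\begin{equation}\label{eq:central}
\sum_tw_t=\frac1{b_m}\le2\sqrt m,\qquad \frac{b_m}{b_{2m}}\le\sqrt2 .
\end{equation}

\subsection{Block-encoding}

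A unitary $W$ with $q$ ancilla qubits is an
\emph{$(\alpha,\eta)$-block-encoding} of $H$ if
\[
\big\|H-\alpha(\bra{0^q}\otimes I)W(\ket{0^q}\otimes I)\big\|\le\eta .
\]
As in \cite{SL}, we take $\alpha\ge\|H\|$. The time of a circuit is its number
of elementary gates, which also bounds, up to a constant, the number of
ancillas it uses. By a linear combination of unitaries \cite{GSLW}, one
controlled use of an $(\alpha_i,0)$-block-encoding of each $H_i$ gives a
$(\sum_i\alpha_i,0)$-block-encoding of $\sum_iH_i$.

\begin{lem}[Quantum linear solver \cite{Costa,Dalzell}]\label{lem:solver}
Suppose we have an $(\alpha,0)$-block-encoding of an invertible matrix $H$, a
number $\Gamma\ge\alpha\|H^{-1}\|$, and a circuit preparing $\ket\psi$. For
$\delta\in(0,1/2)$, the state proportional to $H^{-1}\ket\psi$ can be prepared
up to trace distance $\delta$ with an expected number $O(\Gamma\log(1/\delta))$
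of controlled calls to these circuits and their inverses. The number of other
gates per call is linear in the number of qubits, up to a factor
$\polylog(\Gamma/\delta)$.
\end{lem}

The expected cost can be made a worst-case cost with one more factor
$\log(1/\delta)$. To do so, run the solver with accuracy $\delta^2/8$, stop it
at twice its expected cost, and make at most $O(\log(1/\delta))$ attempts.

\section{Quantum recurrence method for GEPs}\label{sec:method}

Throughout, $A,B$ are as in Problem \ref{prob}, $\alpha_A\ge\|A\|$ and
$\alpha_B\ge\|B\|$. Set
\begin{equation}\label{eq:param}
\alpha=\alpha_A+\rho\alpha_B,\qquad
K=\frac{\kappa_E\alpha\|B^{-1}\|}{\epsilon},\qquad
L=\ln\frac{6\kappa_E}{\delta},\qquad
\eta=\frac{\epsilon\delta}{400\rho\kappa_E\|B^{-1}\|\sqrt L}.
\end{equation}
Note that $\alpha\|B^{-1}\|\ge\rho$, so $K\ge\kappa_E\rho/\epsilon$. Let $m$
be the least integer such that $m\ge32\rho^2L/\epsilon^2$ and $N=2m+2$ is a
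power of two. Then
\begin{equation}\label{eq:m}
\sqrt m\le9\rho\sqrt L/\epsilon .
\end{equation}
The first register has $\log_2N$ qubits. Its labels $t,k$ range over
$\{-m-1,\dots,m\}$ and are stored modulo $N$.

\subsection{The linear system}

Let $s_t\in\{-1,0,1\}$ be the sign of $t$. Consider the following equations
for vectors $\x_t\in\mathbb C^n$:
\begin{equation}\label{eq:rec}
\x_0=\ket\phi,\qquad
(\rho B-is_tA)\,\x_t=r_{|t|}\,(\rho B+is_tA)\,\x_{t-s_t}\quad(t\ne0).
\end{equation}
Put $\y=\sum_t\ket t\otimes\x_t$, $S=\diag(s_t)$ and
$R=\sum_{t\ne0}r_{|t|}\ket t\bra{t-s_t}$. Then \eqref{eq:rec} reads
$M\y=\alpha\ket0\ket\phi$, where
\begin{equation}\label{eq:M}
M=\alpha\ket0\bra0\otimes I+(S^2-R)\otimes\rho B-iS(I+R)\otimes A .
\end{equation}

\subsection{Analysis of the condition number and the error}

\begin{prop}[Solution and condition number]\label{prop:cond}
The matrix $M$ is invertible, with
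$\|M^{-1}\|\le18\kappa_E\|B^{-1}\|\sqrt L/\epsilon$. The solution of
\eqref{eq:rec} is
\begin{equation}\label{eq:sol}
\y=\sum_j\beta_j\Big(\sum_tw_te^{2it\theta_j}\ket t\Big)\ket{E_j},
\qquad\theta_j=\arctan(\lambda_j/\rho).
\end{equation}
\end{prop}

\begin{proof}
The matrix $R$ moves each label one step away from $0$. For $l\ge1$, the
matrix $R^l$ therefore has at most one nonzero entry in each row and two in
each column. Each such entry is a product of $l$ consecutive $r$'s, so it is
at most $w_l$. Hence $\|R^l\|\le\sqrt2\,w_l$ and $R^{m+1}=0$. Summing the
Neumann series and using \eqref{eq:central}, we get
\begin{equation}\label{eq:R}
(I-R)^{-1}\ket0=\sum_tw_t\ket t,\qquad
\|(I-R)^{-1}\|\le1+2\sum_{l=1}^mw_l\le2\sqrt m .
\end{equation}

We now reduce $M$ to $I-R$. Define
\[
G=\alpha\ket0\bra0\otimes I+S^2\otimes\rho B,\qquad
D_j=I-i\tan\theta_j\,S,\qquad V_j=\diag(e^{2it\theta_j}).
\]
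Row $0$ of both $S$ and $R$ vanishes, and
$A\ket{E_j}=\tan\theta_j\,\rho B\ket{E_j}$. So for all $\vv\in\mathbb C^N$ we
have $M(\vv\otimes\ket{E_j})=G(M_j\vv\otimes\ket{E_j})$, where
\[
M_j=D_j-D_j^\dagger R=D_jV_j(I-R)V_j^\dagger .
\]
The last equality is the identity
$(1+is\tan\theta)/(1-is\tan\theta)=e^{2is\theta}$ for $s=\pm1$. Consequently,
\[
M^{-1}=(I\otimes E)
\Big(\sum_jV_j(I-R)^{-1}V_j^\dagger D_j^{-1}\otimes\ket j\bra j\Big)
(I\otimes E^{-1})\,G^{-1}.
\]
Here $V_j$ is unitary, $\|D_j^{-1}\|\le1$, and
$\|G^{-1}\|=\max\{1/\alpha,\|B^{-1}\|/\rho\}=\|B^{-1}\|/\rho$. The norm bound
follows from \eqref{eq:R} and \eqref{eq:m}. Since $D_j$ and $V_j$ fix $\ket0$,
applying this formula to $\alpha\ket0\ket\phi$ gives \eqref{eq:sol}.
\end{proof}

Let $F=N^{-1/2}(e^{2\pi ikt/N})_{k,t}$ be the quantum Fourier transform. In
the output, the label $k$ encodes the number $\mu_k=\rho\tan(\pi k/N)$, with
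$\mu_{-N/2}=\infty$.

\begin{prop}[Error analysis]\label{prop:error}
There are $\epsilon$-estimates $\ket{\tilde\lambda_j}$ of $\lambda_j$, which
have nonnegative amplitudes and depend on $j$ only through $\lambda_j$, such
that
\[
d\Big((F^{-1}\otimes I)\y,\ \sum_j\beta_j\ket{\tilde\lambda_j}\ket{E_j}\Big)
\le\delta/3 .
\]
\end{prop}

\begin{proof}
Fix $j$ and write $c_k=\cos(\theta_j-\pi k/N)$. For $1\le l<N$, expand
$c_k^{2l}$ as in \eqref{eq:binom} and sum over $k$. Only the constant term
survives, so $\sum_kc_k^{2l}=Nb_l$. In particular,
\[
\ket{g_j}=(Nb_{2m})^{-1/2}\sum_kc_k^{2m}\ket k
\]
is a unit vector, and its normalizing factor does not depend on $j$. By
\eqref{eq:binom} and \eqref{eq:sol}, $(F^{-1}\otimes I)\y$ is proportional to
$\uu=\sum_j\beta_j\ket{g_j}\ket{E_j}$.

Let $\gamma=\epsilon/(4\rho)<1/4$, and call $k$ \emph{near} if
$|\theta_j-\pi k/N|\le\gamma$. We have $|\theta_j|\le\pi/4$ and
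$\sec^2(\pi/4+1/4)<3.9$. So for near $k$, the mean value theorem gives
\begin{equation}\label{eq:near}
|\mu_k-\lambda_j|\le3.9\rho\gamma<\epsilon .
\end{equation}
For any other $k$ we have $\gamma<|\theta_j-\pi k/N|\le3\pi/4$, and so
$|c_k|\le\cos\gamma\le e^{-\gamma^2/2}$. The total probability $p$ of these
other labels in $\ket{g_j}$ thus satisfies
\[
p\le e^{-m\gamma^2}\,\frac{\sum_kc_k^{2m}}{Nb_{2m}}
=e^{-m\gamma^2}\frac{b_m}{b_{2m}}\le\sqrt2\,e^{-2L}<1 .
\]
Let $\ket{\tilde\lambda_j}$ be the normalized restriction of $\ket{g_j}$ to
the near labels. It is an $\epsilon$-estimate of $\lambda_j$, and
\[
\big\|\ket{g_j}-\ket{\tilde\lambda_j}\big\|
=\big(2-2\sqrt{1-p}\big)^{1/2}\le\sqrt{2p}\le2e^{-L}=\frac{\delta}{3\kappa_E}.
\]

Finally, put $\vv=\sum_j\beta_j\ket{\tilde\lambda_j}\ket{E_j}$. Since
$\ket{E_j}=E\ket j$ and the vectors $\ket j$ are orthonormal,
\[
\|\uu-\vv\|\le\|E\|\,\|\beta\|\,\frac{\delta}{3\kappa_E},\qquad
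\|\vv\|\ge\frac{\|\beta\|}{\|E^{-1}\|}.
\]
The claim follows from \eqref{eq:angle}.
\end{proof}

\begin{prop}[Block-encoding of $M$]\label{prop:be}
Suppose we have an $(\alpha_A,\eta)$-block-encoding of $A$ and an
$(\alpha_B,\eta)$-block-encoding of $B$. With $O(1)$ controlled calls to them
and $\polylog(K/\delta)$ other gates, we can implement a
$(4\alpha,0)$-block-encoding of a matrix $M'$ with $\|M'-M\|\le7\rho\eta$.
\end{prop}

\begin{proof}
The matrices $S^2-R$ and $S(I+R)$ are tridiagonal, with explicit rational
entries in $[-1,1]$. So each is a sum of three products of a diagonal
contraction and a cyclic shift. A diagonal factor is block-encoded, with
normalization $1$, by computing its entry, rotating an ancilla and
uncomputing. In this way \eqref{eq:M} is a sum of seven terms whose
normalizations add up to $\alpha+3\rho\alpha_B+3\alpha_A=4\alpha$. The errors
in $A$ and $B$ contribute at most $3\eta+3\rho\eta\le6\rho\eta$. Performing
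the rotations with $O(\log(\alpha/(\rho\eta)))=O(\log(K/\delta))$ bits of
precision contributes at most another $\rho\eta$. The gate count follows
because $\log N=O(\log(K/\delta))$.
\end{proof}

\subsection{Main result}

\begin{thm}\label{thm:main}
Let $B$ be invertible, and let $B^{-1}A$ be diagonalizable with eigenvector
matrix $E$ and real eigenvalues in $[-\rho,\rho]$, where $\rho\ge1$. Let
$\epsilon\in(0,1)$ and $\delta\in(0,1/2)$, and define $K,L,\eta$ by
\eqref{eq:param}. Suppose we have an $(\alpha_A,\eta)$-block-encoding of $A$,
an $(\alpha_B,\eta)$-block-encoding of $B$ and a circuit preparing $\ket\phi$,
which take time $T_A$, $T_B$ and $T_{\rm in}$ respectively. Then Problem
\ref{prob} can be solved in time
\[
\widetilde O\Big(\frac{\kappa_E}{\epsilon}\,(\alpha_A+\rho\alpha_B)\,
\|B^{-1}\|\,(T_{\rm in}+T_A+T_B)\Big),
\]
where $\widetilde O$ hides a factor $\polylog(nK/\delta)$. The expected number
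of calls to the three circuits is $O(K\sqrt L\log(1/\delta))$.
\end{thm}

\begin{proof}
By Propositions \ref{prop:cond} and \ref{prop:be},
\[
\|M^{-1}\|\,\|M'-M\|\le\frac{18\cdot7}{400}\,\delta<\frac\delta3 .
\]
So $M'$ is invertible and $\|M'^{-1}\|\le2\|M^{-1}\|$. Let $\y'$ solve
$M'\y'=\alpha\ket0\ket\phi$. Then $\y-\y'=M^{-1}(M'-M)\y'$, and
\eqref{eq:angle} gives $d(\y,\y')\le\delta/3$.

Apply Lemma \ref{lem:solver} to $M'$ and $\ket0\ket\phi$, with accuracy
$\delta/3$ and $\Gamma=144K\sqrt L\ge4\alpha\|M'^{-1}\|$. Then apply $F^{-1}$
to the first register, which takes $O(\log^2N)$ gates. The solver, the
replacement of $\y$ by $\y'$, and Proposition \ref{prop:error} each contribute
at most $\delta/3$ to the trace distance. The cost follows from Lemma
\ref{lem:solver} and Proposition \ref{prop:be}.
\end{proof}

We compare the accuracy required of the block-encodings with that in
\cite{SL}. There the error must be
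$o(\epsilon/(\kappa^2\log^3(\kappa/\epsilon)))$, where the condition number
$\kappa$ is taken in the proof to be of order
$\kappa_E(\|A\|+\rho\|B\|)\|B^{-1}\|/\epsilon$. With their scaling
$\|B\|=\Theta(1)$ and with $\delta=\epsilon/2$, we allow the larger error
$\eta=\Omega(\epsilon/(\kappa\sqrt{\log(2\kappa)}))$.

The whole procedure is as follows.

\begin{alg}[Quantum algorithm for Problem \ref{prob}]\leavevmode
\begin{enumerate}
\item Block-encode the matrix $M$ of \eqref{eq:M} by Proposition \ref{prop:be}.
\item Run the linear solver with right-hand side $\ket0\ket\phi$.
\item Apply $F^{-1}$ to the first register, and read the label $k$ as
$\rho\tan(\pi k/N)$.
\end{enumerate}
\end{alg}

If binary expansions are wanted, we can replace $k$ by $\mu_k$ rounded to
within $\min\{\epsilon/40,\rho/N\}$, with a reserved string for $\infty$. The
$\mu_k$ are at least $\pi\rho/N$ apart, so $k$ can be recovered and uncomputed.
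By \eqref{eq:near}, the estimates remain accurate to $\epsilon$.

\subsection{Some remarks}

Neither of the following remarks is used above.

\begin{rem}
The weights are needed only to suppress the tails. Suppose we ask only for the
estimates of ordinary QPE, in which the nearest label has amplitude at least
$2/\pi$ in modulus, as in \cite[Appendix A]{SL}. Then we may set every $r_l=1$
and take $N=\Theta(\rho/\epsilon)$. The Neumann series gives
$\|(I-R)^{-1}\|=O(N)$, and \eqref{eq:sol} holds with $w_t=1$. This is exactly
the state of ordinary QPE for the phases $2\theta_j$, and it is prepared with
$O(K\log(1/\delta))$ expected calls. Proposition \ref{prop:error} is then
unnecessary.
\end{rem}

\begin{rem}\label{rem:gap}
The linear system in the arXiv version of \cite{SL} can be singular. Take
$n=1$, $B=1$ and $A=\lambda$, and let $d_0<\dots<d_{p-1}$ be the Fourier
frequencies used there. A vector $(z_k)$ lies in the kernel exactly when
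$\sum_kz_k=0$ and $(\lambda-d_k)z_k$ is independent of $k$. The function
$\sum_k(\lambda-d_k)^{-1}$ has a zero between any two consecutive frequencies,
and at such a zero $z_k=(\lambda-d_k)^{-1}$ is a kernel vector. Near these
values of $\lambda$ the inverse is unbounded, so the uniform bound on it
stated there cannot hold. Theorem \ref{thm:main} shows that the complexity
claimed in \cite{SL} is nevertheless correct.
\end{rem}

\end{document}
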